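# Two Thirds of a Dicey Situation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Destructive Object Handling (DOH) problem, objects are divided among $k$ handlers, and an object that self-destructs destroys everything on its handler. Nithyanand, Toohill and Johnson gave an FPTAS for the expected surviving value when $k$ is constant, and a ratio of order $1/k$ in general. They asked whether a constant factor, or an approximation scheme, is possible for arbitrary $k$.

We answer both questions. We give a randomized polynomial time algorithm that obtains, in expectation, at least $2/3$ of the optimum on every instance. This exceeds the factor $1-1/e$ offered by general submodular maximization. We also show that achieving any constant factor above $137/153$ is NP-hard. For objects of identical value, a case that was also left open, we prove APX-hardness and give randomized algorithms for every constant factor below $e/(e+1)\approx0.731$.

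## 1 Introduction

Suppose that a batch of batteries must be shipped in several containers. Any battery may catch fire, with a probability that depends on both the battery and the container, and one fire ruins a whole container. The shipper wants as much value as possible to arrive. Nithyanand, Toohill and Johnson [1] formalized this task and related it to quarantine, to scheduling on fragile machines, and to password reuse.

There are $n$ objects and $k$ handlers. Object $j$ has value $v_j>0$. On handler $i$, it avoids self-destruction with probability $p_{ij}\in[0,1]$, independently of the other objects. All data are rational. We call $w_{ij}=-\ln p_{ij}$ the *weight* of $j$ on $i$, and write

$$V(S)=\sum_{j\in S}v_j,\qquad W_i(S)=\sum_{j\in S}w_{ij},\qquad f_i(S)=V(S)\,e^{-W_i(S)}.$$

**Problem 1** (*The DOH problem*). Find a partition $S_1,\dots,S_k$ of the objects, called an *allocation*, that maximizes $ES=\sum_i f_i(S_i)$.

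We denote the maximum by $OPT$. A *randomized $\alpha$-approximation* is a polynomial time algorithm whose output satisfies $\mathbb E[ES]\ge\alpha\,OPT$.

| Problem | Factor in [1] | Our factor (randomized) | Our hardness result |
|---|---|---|---|
| General DOH (Sections 2, 3) | $\Theta(1/k)$ | $2/3$ | NP-hard above $137/153$ |
| Identical values (Sections 2, 4.1) | $\Theta(1/k)$ | $\frac{e}{e+1}-\epsilon$ | APX-hard |
| All $p_{ij}\in\{0\}\cup[1-\delta,1]$ (Section 4.2) | $\Theta(1/k)$ | $\frac{(1-\delta)e}{(1-\delta)e+1}-\epsilon$ | – |

*Table 1. Results when $k$ is part of the input. Here $\epsilon>0$ and $\delta\in(0,1)$ are constants.*

### 1.1 Contributions and Organization

Section 2 rules out an approximation scheme unless $\mathsf P=\mathsf{NP}$, even for identical values. Section 3 proves our main result, the $2/3$-approximation of Theorem 3. Section 4 gives better factors for identical values and for small risks. These are results about approximability: the running times are polynomials of very high degree.

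The main algorithm combines two procedures. The first samples a set of slots for each handler and fills the slots by a matching. Duality describes how far it can fall short of the optimum. The second rounds a linear program and earns more than twice that shortfall. The better of the two therefore earns at least two thirds of the optimum.

### 1.2 Related Work

The best guarantee we know in the literature for general DOH is $(1-\epsilon)(c-1)/k$, for any constant $c\ge2$ [1]. Goldberg and Rudolf [13] gave an FPTAS for choosing the best set for one handler. Finster et al. [12] study pooled testing, where handlers are identical, objects may be left out, and set sizes are capped. They exclude an FPTAS unless $\mathsf P=\mathsf{NP}$. They obtain the factor $1/(5+\epsilon)$, or $1/(e+1+\epsilon)$ in time exponential in the cap.

A more demanding benchmark is $1-1/e\approx0.632$. We have not seen it stated for DOH, but $1-1/e-\epsilon$ follows from the continuous greedy algorithm [4] and the routine Lemmas 1 and 2 below. Most of our work goes into passing this benchmark. For the related generalized assignment problem (GAP), Feige and Vondrák [8] passed it by a very small constant.

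Our sampling analysis adapts the continuous greedy method [4] in its measured form [9]. Our rounding is that of Shmoys and Tardos [15], as applied to Nash social welfare by Feng and Li [11]. The linear program in Section 3.3 modifies one of Feng, Hu and Li [10]. Its analysis borrows from their proof of a bound of Barman, Krishnamurthy and Vaish [3]. We link the two procedures by online gradient ascent [17].

Our first reduction uses the switch objects of Chakrabarty and Goel [5]. It also uses the predicate with which Viswanathan [16] obtained the slightly stronger hardness factor $129/145$ for GAP from Unique Games. We start from a theorem of Chan [6] instead.

## 2 Complexity of Approximating DOH Problems

Both reductions include a *dump*, a handler on which every object has survival probability $0$. Moving an object to the dump from a handler where it has probability $0$ never lowers $ES$. We assume that all such moves have been made.

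Let $\mathcal C=\{(x,y,x+y,x+2y):x,y\in\mathbb F_3\}$. Consider systems of constraints whose weights sum to $1$. Each constraint requires four distinct variables to take values in a given translate of $\mathcal C$. Since $\mathcal C$ is a balanced pairwise independent subgroup of $\mathbb F_3^4$, Chan's theorem [6] applies. It states that, for every $\epsilon>0$, it is NP-hard to distinguish systems where some assignment satisfies weight at least $1-\epsilon$ from systems where every assignment satisfies weight at most $1/9+\epsilon$.

**Theorem 1.** *It is NP-hard to approximate DOH within any constant factor greater than $137/153\approx0.8954$.*

*Proof.* Fix a rational $\epsilon\le1/2$. Let $D_z$ be the total weight of the constraints containing variable $z$, so that $\sum_zD_z=4$. In addition to the dump, create the following.

- A handler $(z,\lambda)$ for each variable $z$ and each $\lambda\in\mathbb F_3$.
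- Two *switches* of value $D_z/\epsilon$ for each $z$. They have probability $\epsilon$ on the three handlers of $z$.
- A *point* for each constraint and each of its nine satisfying tuples. Its value is the weight of the constraint. It has probability $1$ on the four handlers named by the tuple, which are said to *cover* it.

All other probabilities are $0$.

The nine points of a constraint form an affine plane. Each handler of one of its variables covers a line, and the four variables give the four directions. Take three lines of different directions. After an affine change of coordinates, there are two cases.

- The lines are $x=0$, $y=0$, $x+y=0$. They miss $(1,1)$ and $(2,2)$, both of which lie on the fourth line through their common point.
- The lines are $x=0$, $y=0$, $x+y=1$. They miss $(1,1)$, $(1,2)$ and $(2,1)$, one on each line of the fourth direction.

Thus the four lines selected by an assignment cover nine points if the constraint is satisfied, and seven otherwise. Moreover, any two lines of the fourth direction together contain at most two of the missed points.

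Suppose an assignment satisfies weight at least $1-\epsilon$. Put the covered points on the handlers it selects, and one switch on each other handler $(z,\lambda)$. This gives $ES\ge8+9(1-\epsilon)$.

Now suppose every assignment satisfies weight at most $1/9+\epsilon$, and take any allocation. Call $(z,\lambda)$ *closed* if it holds a switch and *open* otherwise. Every variable has an open handler. A closed handler with $s\in\{1,2\}$ switches and points of total value $V$ earns $\epsilon^s(sD_z/\epsilon+V)\le D_z+\epsilon V$. Hence $ES\le\Phi+9\epsilon$, where

$$\Phi=\sum_{(z,\lambda)\text{ closed}}D_z+(\text{value of the points covered by open handlers}).$$

If $z$ has two open handlers, the points for which one of these is the only open cover have total value at most $2D_z$, by the observation above. So one of the two can be declared closed without decreasing $\Phi$. Repeating this leaves one open handler per variable, which is an assignment. Therefore $\Phi\le8+7+2(1/9+\epsilon)$, and $ES\le137/9+11\epsilon$. The ratio of the two bounds tends to $137/153$ as $\epsilon\to0$. ∎

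**Theorem 2.** *DOH is APX-hard even if all values are $1$ and all probabilities lie in $\{0,\frac12,1\}$.*

*Proof.* Maximum independent set is APX-hard in cubic graphs [2]. Given a cubic graph with edge set $E$, create a dump and one handler per vertex. Each edge is an object with probability $1$ at its two endpoints. Each vertex also has a private object with probability $1/2$ there. All other probabilities are $0$.

A vertex holding $s\ge1$ edges earns at most $\max\{s,(s+1)/2\}=s$. A vertex holding none earns at most $1/2$. Let $I$ be the set of vertices of the second kind, and suppose it spans $q$ edges. Then $ES\le|E|-q+|I|/2$. Deleting an endpoint of each spanned edge leaves an independent set of size at least $|I|-q\ge2(ES-|E|)$.

Conversely, an independent set $I$ gives $ES=|E|+|I|/2$: its vertices hold their private objects, and each edge goes to an endpoint outside $I$. The largest independent set has size at least $|E|/6$, so this is an L-reduction. ∎

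## 3 A Constant-Factor Approximation

A *partial allocation* may leave objects unassigned. Let $OPT^+\ge OPT$ be the best value of a partial allocation.

**Lemma 1.** *Let $0<\alpha'<\alpha\le1$ be constants. If a partial allocation of expected value at least $\alpha\,OPT^+$ can be found in polynomial time, then there is a randomized $\alpha'$-approximation.*

*Proof.* Placing all unassigned objects on the handler that earns least keeps a fraction $1-1/k$ of the value. This suffices unless $k$ is bounded by a constant.

In that case use the FPTAS of [1], which we recall in order to allow zero probabilities. Assign the objects one at a time, recording each handler's total value and survival probability. Keep one such vector per cell of a geometric grid of ratio $1+\epsilon/n$, with a separate cell for $0$ in each coordinate. There are polynomially many cells. Each step loses at most a factor $1+\epsilon/n$ per coordinate, so the result has value at least $e^{-2\epsilon}OPT$. ∎

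From now on $\epsilon\le1/4$ is a constant with $1/\epsilon$ an integer. We scale the values so that $\max_{i,j}v_jp_{ij}=1$, the instance being trivial if this maximum is $0$. Then $OPT^+\ge1$ and $f_i(S)\le n$. Real numbers are handled to polynomially many bits. We omit the resulting exponentially small additive errors, which the strict inequality in Lemma 7 absorbs.

Fix an optimal partial allocation $O_1,\dots,O_k$ with as few objects as possible. Then

$$p_{ij}>0\ \text{ for } j\in O_i,\qquad f_i(S)\le f_i(O_i)\ \text{ for } S\subseteq O_i.\tag{1}$$

### 3.1 Modes

A *mode* of handler $i$ is a collection of slots, each of which can hold one object and pays a profit for it. The *solo mode* has a single slot, which accepts any $j$ and pays $v_jp_{ij}$.

To define the other modes, put $\omega_l=(\epsilon/n)(1+\epsilon)^l$ for $0\le l<L$, where $L$ is least with $\omega_{L-1}\ge1$. A *regular mode* is given by an object $j_0$ and nonnegative multiples $\beta_0,\dots,\beta_{L-1}$ of $\epsilon/L$ with sum at most $3$. It has

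- one slot accepting any $j$ with $p_{ij}\ge p_{ij_0}$, and
- for each $l$, $\min\{n,\lfloor\beta_l/\omega_l\rfloor\}$ slots accepting any $j$ with $w_{ij}\le\omega_l$.

Each of these slots pays $v_jp_{ij_0}\exp(-\sum_l\beta_l)$ for $j$. A handler has at most $n2^{4L/\epsilon}$ regular modes, which is polynomial because $L=O(\log n)$. This way of enumerating budgets comes from Chekuri and Khanna [7].

For a set $R$ of modes, let $\Psi(R)$ be the maximum profit of a matching between the objects and the slots of $R$. Write $\Psi(m\mid R)=\Psi(R\cup\{m\})-\Psi(R)$.

**Lemma 2.**

1. *$\Psi$ is monotone and submodular, and $0\le\Psi\le n$.*
2. *If $R$ has at most one mode per handler, its best matching is a partial allocation with $ES\ge\Psi(R)$.*
3. *Some regular mode $m_i^*$ holds $O_i$ with profit at least $(1-4\epsilon)f_i(O_i)$.*

*Proof.* The maximum weight of a bipartite matching is a submodular function of the set of vertices available on one side [14]. Modes are disjoint sets of slots, and no slot pays more than $1$. This gives part 1. Any set that fits in a regular mode survives with probability at least $p_{ij_0}\exp(-\sum_l\beta_l)$, which gives part 2.

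For part 3, assume $O_i\ne\emptyset$. Applying (1) to $O_i\setminus\{j\}$ gives $1-p_{ij}\le v_j/V(O_i)$, so $\sum_{j\in O_i}(1-p_{ij})\le1$. Let $j_0$ have the largest weight in $O_i$. Every other member has $p_{ij}\ge1/2$, and hence $w_{ij}\le2(1-p_{ij})\le1$. These other weights sum to at most $2$.

Round each of them up to the next $\omega_l$, which adds at most $3\epsilon$ in total. Then round the total of class $l$ up to a multiple $\beta_l$ of $\epsilon/L$, which adds at most $\epsilon$ more. The resulting mode holds $O_i$ with profit at least $e^{-4\epsilon}f_i(O_i)$. ∎

### 3.2 Sampling Modes

Fix a constant $a\in(0,1]$, and put $b=a-a\ln a$. A handler has many regular modes but only one solo mode. This will let us sample the solo mode at a reduced cost $a$.

A *type* of handler $i$ is a triple $\tau=(m,F,G)$, where $m$ is a regular mode of $i$ and $F,G$ are multiples of $\epsilon/k$ in $[0,n]$. The *true type* $\tau_i^*$ consists of $m_i^*$, the profit of $O_i$ in that mode, and $\max_{j\in O_i}v_jp_{ij}$. Both numbers are rounded down, and both are $0$ if $O_i$ is empty.

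A *guess* $y$ gives a probability distribution $(y_{i\tau})_\tau$ on the types of each handler. Let $y^*$ be the guess concentrated on the true types. The algorithm does not know $y^*$.

An *option* $o=(m_o,g_o,\kappa_o,\mu_o)$ lists a mode, a claimed profit, a cost rate and a duration. The options of type $(m,F,G)$ are

$$(m,F,1,\mu)\quad\text{and}\quad(\text{solo mode of }i,\ G,\ a,\ \mu),\qquad\mu\in\{0,\epsilon,2\epsilon,\dots,1/\epsilon\}.$$

Given $y$, handler $i$ chooses a distribution $\sigma_i(\cdot\mid\tau)$ on the options of each type by solving

$$r_i=\max\ \sum_{\tau,o}y_{i\tau}\sigma_i(o\mid\tau)\,g_o(1-e^{-\mu_o})\quad\text{subject to}\quad\sum_{\tau,o}y_{i\tau}\sigma_i(o\mid\tau)\,\kappa_o\mu_o\le b.\tag{2}$$

This linear program is feasible, as durations may be $0$. Let $\theta_i\ge0$ be an optimal multiplier of the displayed constraint. By duality,

$$r_i=\theta_ib+\sum_\tau y_{i\tau}d_{i\tau},\qquad\text{where}\quad d_{i\tau}=\max_{o\text{ of }\tau}\big[g_o(1-e^{-\mu_o})-\theta_i\kappa_o\mu_o\big]\in[0,n].\tag{3}$$

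The next lemma says that we either earn $\sum_ir_i$ or learn a direction leading towards $y^*$.

**Lemma 3.** *Given $y$, we can generate in polynomial time a random partial allocation $B$ and a random vector $c$ with entries in $[-n,n]$ such that*

$$\mathbb E[c\cdot(y^*-y)]\ge\sum_ir_i-\mathbb E[ES(B)].$$

*Proof.* For a mode $m$ of handler $i$ and $t\ge0$, put

$$\rho_m(t)=\sum_{\tau,o:\ m_o=m,\ \mu_o>t}y_{i\tau}\sigma_i(o\mid\tau),\qquad\pi_m(t)=1-\exp\Big(-\int_t^\infty\rho_m\Big).$$

Let $R_t$ contain each mode $m$ independently with probability $\pi_m(t)$, and let $\Gamma(t)=\mathbb E\,\Psi(R_t)$.

*The allocation.* Put $M_m=\int_0^\infty\rho_m$. For a regular mode, $\pi_m(0)\le M_m$. For the solo mode, the tangent inequality $e^{-M}\ge b-aM$ gives $\pi_m(0)\le aM_m+1-b$. By the constraint in (2), the probabilities $\pi_m(0)$ of one handler therefore sum to at most $1$. Let each handler independently pick at most one mode with these probabilities, and obtain $B$ from Lemma 2(2).

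Let $R^i$ be the part of $R_0$ belonging to handler $i$. For any set $Q$ of other handlers' modes, submodularity gives

$$\mathbb E\,\Psi(Q\cup R^i)\le\Psi(Q)+\sum_{m\text{ of }i}\pi_m(0)\,\Psi(m\mid Q).$$

The right side is the expected value of $\Psi$ when $R^i$ is replaced by the pick of handler $i$. Making these replacements one handler at a time shows that $\mathbb E[ES(B)]\ge\Gamma(0)$.

*The vector.* Draw $t$ with density $e^{-t}$, then draw $R$ distributed as $R_t$, and set

$$c_{i\tau}=\sum_{o:\ \mu_o>t}\sigma_i(o\mid\tau)\big(\Psi(m_o\mid R)-g_o\big).$$

The function $\Gamma$ is multilinear in the $\pi_m$, with $(1-\pi_m)\,\partial\Gamma/\partial\pi_m=\mathbb E\,\Psi(m\mid R_t)$. Also $\pi_m'=-\rho_m(1-\pi_m)$, except at finitely many points. Hence $-\Gamma'(t)=\sum_m\rho_m(t)\,\mathbb E\,\Psi(m\mid R_t)$. Since $\Pr[t<\mu]=1-e^{-\mu}$, integration by parts gives

$$\mathbb E[c\cdot y]=-\int_0^\infty e^{-t}\Gamma'(t)\,dt-\sum_ir_i=\Gamma(0)-\mathbb E\,\Psi(R)-\sum_ir_i.\tag{4}$$

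Now fix $t$ and $R$. Draw $o_i$ from $\sigma_i(\cdot\mid\tau_i^*)$ for each $i$, and let $I=\{i:\mu_{o_i}>t\}$. Mode $m_{o_i}$ can earn at least $g_{o_i}$ from $O_i$ alone, and the sets $O_i$ are disjoint. By Lemma 2(1),

$$\sum_{i\in I}\Psi(m_{o_i}\mid R)\ge\Psi(\{m_{o_i}:i\in I\})-\Psi(R)\ge\sum_{i\in I}g_{o_i}-\Psi(R).$$

Averaging over the $o_i$ gives $c\cdot y^*\ge-\Psi(R)$. Take expectations and subtract (4). ∎

For $\theta\ge0$, define the *shortfall* of handler $i$ by

$$\Lambda_i(\theta)=\inf\big[f_i(O_i)-g(1-e^{-\mu})+\theta(\kappa\mu-b)\big].\tag{5}$$

The infimum is over all $\mu\ge0$, and over $(g,\kappa)$ equal to $(f_i(O_i),1)$ or to $(v_jp_{ij},a)$ with $j\in O_i$.

Each choice in (5) has a counterpart among the options of $\tau_i^*$, with the same cost rate. Its claimed profit is at least $g-4\epsilon f_i(O_i)-\epsilon/k$. Rounding $\mu$ down to an allowed duration lowers $1-e^{-\mu}$ by at most $\epsilon$, and $g\le f_i(O_i)$ by (1). Hence

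$$d_{i\tau_i^*}+\theta_ib\ge(1-5\epsilon)f_i(O_i)-\epsilon/k-\Lambda_i(\theta_i).$$

Summing over $i$, and using (3) and $OPT^+\ge1$, we get

$$d\cdot(y^*-y)\ge(1-6\epsilon)OPT^+-\sum_i\Lambda_i(\theta_i)-\sum_ir_i.\tag{6}$$

**Definition 1.** A *$\gamma$-recovery procedure* takes rationals $\theta_1,\dots,\theta_k\ge0$ and returns, in polynomial time, a random partial allocation $A$ with $\mathbb E[ES(A)]\ge\gamma\sum_i\Lambda_i(\theta_i)$.

### 3.3 Recovering the Shortfall

We now construct a recovery procedure with $\gamma>2$. In this subsection,

$$a=\tfrac23,\qquad\gamma=2.01,\qquad K=1.83,\qquad s_-=0.46,\qquad s_+=0.461.$$

Then $b=0.93697\ldots$. Put $\eta=1+\ln(b/\gamma)=0.23676\ldots$ and $\Delta=s_+-\eta=0.22423\ldots$. Direct evaluation gives

$$s_--1-\ln s_-<0.2366<\eta,\qquad s_+-\ln(1+s_+/K)<0.2364<\eta,\tag{7}$$

$$K/4-\ln(5/4)>0.234>\Delta,\tag{8}$$

$$a+a\ln\frac{1/\gamma-t}{a}+Kt>0.463>s_+\qquad\text{for }t\in\{0,\tfrac14\}.\tag{9}$$

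Let $\varphi(u)=u$ for $0\le u\le1$, and $\varphi(u)=1+\ln u$ for $u\ge1$. This function is concave and subadditive, and $1+\ln u\le\varphi(u)\le u$.

Since $\Lambda_i(0)\le0$, handlers with $\theta_i=0$ can be left empty. Fix a handler with $\theta_i>0$ and consider only objects with $p_{ij}>0$. Measure values in units of $\theta_i$, so that $\theta_i=1$, and drop the index $i$.

For a *level* $h\ge eb$, put $u_j=v_j/h$, and call $j$ *large* if $u_j>K$. Define the *score* of a set by $\ell_h(S)=\ell_0+\sum_{j\in S}\ell_j$, where

$$\ell_0=\ln\frac h{eb}\ge0,\qquad\ell_j=\begin{cases}v_jp_j/\gamma-s_+-\ell_0&\text{if }j\text{ is large},\\ \varphi(u_j)-w_j&\text{otherwise.}\end{cases}$$

Scores will bound the shortfall from above, and the earnings of rounded sets from below. For nonempty $S$, write $u=V(S)/h$ and $X=\sum_{j\in S}\varphi(u_j)-1-\ln u$. Then $X\ge0$, and

$$\ell_0+\sum_{j\in S}(\varphi(u_j)-w_j)=\ln\frac{f(S)}b+X.\tag{10}$$

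**Lemma 4.** *If $f(O)\le b$, then $\Lambda\le0$. Otherwise $\Lambda\le\ell_h(O)$ for every $h\ge eb$.*

*Proof.* Write $f=f(O)$. The first claim follows by taking $\mu=0$ in (5). Suppose $f>b$. Taking $g=f$ and $\mu=\ln(f/b)$ gives $\Lambda\le\ln(f/b)$.

For large $j$, the inequality $v_jp_j/\gamma\ge1+\ln(v_jp_j/\gamma)$ gives $\ell_j\ge\varphi(u_j)-w_j-\Delta$. Let $O$ contain $q$ large objects. By (10), we are done if $X\ge q\Delta$. This holds for $q=0$.

Suppose $q\ge2$. For $u',u''>K$,

$$\varphi(u')+\varphi(u'')-\varphi(u'+u'')=1+\ln\frac{u'u''}{u'+u''}\ge1+\ln\frac K2>0.9.$$

Merging the large objects one at a time, and then using subadditivity, gives $X\ge0.9(q-1)\ge q\Delta$.

It remains to treat $q=1$. Let $J$ be the large object, and put $G=v_Jp_J$ and $z=u-u_J$. By (1), $f=(1+t)G$ for some $t\ge0$. Explicitly,

$$1+t=(1+z/u_J)\,e^{-W(O\setminus\{J\})},\tag{11}$$

so $z\ge Kt$. The function $\varphi(z)-\ln(1+z/K)$ is increasing, because $\varphi'(z)=\min\{1,1/z\}\ge1/(K+z)$. Therefore

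$$X\ge\varphi(z)-\ln(1+z/u_J)\ge\varphi(z)-\ln(1+z/K)\ge\varphi(Kt)-\ln(1+t).$$

If $t\ge1/4$, then $X>\Delta$ by (8) and the same monotonicity, and we are done.

If $t<1/4$, we use the solo mode. Here $G>0.8\,b>a$. Taking $(g,\kappa)=(G,a)$ and $\mu=\ln(G/a)$ in (5) gives

$$\Lambda\le tG+a\ln G.$$

By (11), the scores $\ell_j$ of the objects other than $J$ sum to $X+\ln(1+t)\ge\varphi(Kt)=Kt$. So $\ell_h(O)\ge G/\gamma-s_++Kt$, and it suffices to show that

$$(1/\gamma-t)G-a\ln G+Kt\ge s_+.$$

The left side is affine in $t$, so we need only check $t\in\{0,1/4\}$. For $\beta>0$, the minimum of $\beta G-a\ln G$ over $G>0$ is $a+a\ln(\beta/a)$. Both cases now follow from (9). ∎

For nonempty $S$, let $J$ be a most valuable member, and put $\hat f(S)=\max\{f(S),f(\{J\})\}$. Put $\hat f(\emptyset)=0$. A handler that is offered $S$ can earn $\hat f(S)$ by keeping either $S$ or $\{J\}$.

**Lemma 5.** *Suppose that $S$ is empty or $V(S\setminus\{J\})\le s_+h$. Suppose also that $V(S)\ge s_-h$ or $h=eb$. Then $\ell_h(S)\le\hat f(S)/\gamma$.*

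*Proof.* First let $u=V(S)/h<s_-$. Then $h=eb>\gamma$, $\ell_0=0$, and no member of $S$ is large. Hence

$$\ell_h(S)=u-W(S)\le u(1-W(S))\le ue^{-W(S)}\le f(S)/\gamma.$$

Now let $u\ge s_-$, and put $z=u-u_J\le s_+$. The scores of the objects other than $J$ sum to at most $z$. If $J$ is large, this gives $\ell_h(S)\le v_Jp_J/\gamma$.

If $J$ is not large, we claim that $X\le\eta$.

- If $u_J\le1$, then $X=u-1-\ln u$ with $s_-\le u\le1+s_+$. This function is convex, and it is less than $\eta$ at both endpoints by (7) and $K>1$.
- If $1<u_J\le K$, then $X=z-\ln(1+z/u_J)\le s_+-\ln(1+s_+/K)<\eta$.

By (10), $\ell_h(S)\le\ln(f(S)/b)+\eta=1+\ln(f(S)/\gamma)\le f(S)/\gamma$. ∎

**Lemma 6.** *For $a=2/3$, there is a $2.01$-recovery procedure.*

*Proof.* For each handler with $\theta_i>0$, working in its own units, let $H_i$ consist of the levels $eb(s_+/s_-)^l$ for $l=0,1,\dots$. Stop at the first level for which $s_+h$ is at least the total value of all objects. There are polynomially many levels. Extend each score to an affine function $\ell_{i,h}(x_i)$ of $x_i=(x_{ij})_j$, and solve

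$$\max\sum_i\theta_iU_i\quad\text{subject to}\quad U_i\le\ell_{i,h}(x_i)\ \ (h\in H_i),\qquad\sum_ix_{ij}\le1,\qquad x\ge0.\tag{12}$$

Only pairs with $p_{ij}>0$ have a variable. One feasible choice takes $x_i$ to be the indicator of $O_i$ when $f_i(O_i)>b$ in the handler's units, and $x_i=0$ otherwise. By Lemma 4 and $\ell_0\ge0$, the optimum of (12) is at least $\sum_i\Lambda_i(\theta_i)$.

Round an optimal $x$ as in [15]. For each handler, list the objects by nonincreasing value and cut the mass $x_i$ into consecutive groups of mass $1$, splitting objects where necessary. The last group may be incomplete. This defines a fractional matching between groups and objects. Write it as a convex combination of polynomially many matchings, and sample one. The set $S_i$ offered to handler $i$ contains $j$ with probability $x_{ij}$. It has exactly one object from each complete group, and at most one from an incomplete group.

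Let $\psi$ be the sum, over the complete groups of handler $i$, of the smallest value in the group. Every outcome has $V(S_i)\ge\psi$. An object matched to any group after the first is worth no more than the smallest value in the preceding group. So every nonempty outcome also has $V(S_i\setminus\{J\})\le\psi$.

Take the least $h\in H_i$ with $\psi\le s_+h$. Then $h=eb$ or $\psi>s_-h$, so Lemma 5 applies to every outcome. The level $h$ depends only on $x_i$, and therefore

$$U_i\le\ell_{i,h}(x_i)=\mathbb E\,\ell_{i,h}(S_i)\le\mathbb E\,\hat f_i(S_i)/\gamma.$$

Let each handler keep the better of $S_i$ and $\{J\}$. Multiplying by $\theta_i$ restores the original units, and summing over $i$ proves the lemma. ∎

### 3.4 An Approximation for Arbitrary $k$

Let $N$ be the total number of types. Put $\nu=\epsilon/(4n^2N)$ and $T=\lceil2k/(\epsilon\nu)\rceil$.

> **Algorithm 1: Sample and Recover**
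>
> Start with any guess $y$, and repeat the following $T$ times.
>
> 1. Solve (2) for each handler, obtaining $\theta$ and $d$.
> 2. Generate $B$ and $c$ by Lemma 3.
> 3. Generate $A$ by running the recovery procedure on $\theta$.
> 4. Replace $y$ by the Euclidean projection of $y+\nu(c+d)$ onto the set of guesses.
>
> Return the best of all the partial allocations $A$ and $B$.

**Lemma 7.** *Let $a\in(0,1]$ and $\gamma>0$ be constants. Any class of instances with a $\gamma$-recovery procedure has a randomized $\alpha$-approximation for every constant $\alpha<\gamma/(\gamma+1)$.*

*Proof.* The number of types is polynomial, and the guesses form a product of simplices. So Algorithm 1 runs in polynomial time. Condition on the guess $y$ at the start of a round. Adding (6) to Lemma 3 and using Definition 1 gives

$$\mathbb E[(c+d)\cdot(y^*-y)]\ge(1-6\epsilon)OPT^+-\mathbb E[ES(B)]-\mathbb E[ES(A)]/\gamma.\tag{13}$$

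Projection does not increase the distance to $y^*$, so the next guess $y'$ always satisfies

$$\|y'-y^*\|^2\le\|y-y^*\|^2-2\nu\,(c+d)\cdot(y^*-y)+4\nu^2n^2N.$$

Initially $\|y-y^*\|^2\le2k$. Summing over the rounds shows that the average of $(c+d)\cdot(y^*-y)$ is at most $k/(\nu T)+2\nu n^2N\le\epsilon\le\epsilon\,OPT^+$.

Let $Z$ be the value returned. Averaging (13) over the rounds gives

$$(1+1/\gamma)\,\mathbb E[Z]\ge(1-7\epsilon)OPT^+.$$

Choose $\epsilon$ small enough and apply Lemma 1. ∎

**Theorem 3.** *The DOH problem has a randomized $2/3$-approximation, for arbitrary values and probabilities and with $k$ part of the input.*

*Proof.* Combine Lemmas 6 and 7, noting that $2.01/3.01>2/3$. ∎

## 4 Special Cases

In this section we take $a=b=1$. As before, we ignore handlers with $\theta_i=0$ and pairs with $p_{ij}=0$. Choosing $g=f_i(O_i)$ and $\mu=\max\{0,\ln(f_i(O_i)/\theta_i)\}$ in (5) gives

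$$\Lambda_i(\theta_i)\le\theta_i\max\{0,\ln(f_i(O_i)/\theta_i)\}.$$

Put $h_i=e\theta_i$. For $V,W\ge0$, define the concave function

$$Y_i(V,W)=h_i\big(\varphi(V/h_i)-W\big).$$

We have $Y_i(V,W)\le Ve^{-W}$. Indeed, $u-W\le ue^{-W}$ for $0\le u\le1$, and $1+\ln u-W\le ue^{-W}$ for all $u>0$.

Also $Y_i(V(O_i),W_i(O_i))\ge e\theta_i\ln(f_i(O_i)/\theta_i)$. Keeping only the sets $O_i$ with $f_i(O_i)>\theta_i$, we see that some partial allocation satisfies

$$\sum_iY_i(V(S_i),W_i(S_i))\ge e\sum_i\Lambda_i(\theta_i).\tag{14}$$

### 4.1 Identical Values

**Theorem 4.** *If all objects have the same value, DOH has a randomized $\alpha$-approximation for every constant $\alpha<e/(e+1)$.*

*Proof.* Let $v$ be the common value. Give handler $i$ slots $s=1,\dots,n$, where slot $s$ pays

$$h_i\big[\varphi(sv/h_i)-\varphi((s-1)v/h_i)-w_{ij}\big]$$

for object $j$. By concavity, a set $S$ is best placed in the first $|S|$ slots, where it earns exactly $Y_i(V(S),W_i(S))$. A maximum weight matching therefore maximizes the left side of (14). Since $Y_i(V,W)\le Ve^{-W}$, this is an $e$-recovery procedure, and Lemma 7 applies. ∎

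### 4.2 Small Risks

**Theorem 5.** *Fix $\delta\in(0,1)$, and let $\gamma=(1-\delta)e$. If every $p_{ij}$ is either $0$ or at least $1-\delta$, DOH has a randomized $\alpha$-approximation for every constant $\alpha<\gamma/(\gamma+1)$.*

*Proof.* Over fractional partial allocations $x$, maximize the concave function $\sum_iY_i(V_i,W_i)$, where $V_i=\sum_jx_{ij}v_j$ and $W_i=\sum_jx_{ij}w_{ij}$. By (14), the maximum is at least $e\sum_i\Lambda_i(\theta_i)$.

Round $x$ as in Lemma 6, but list the objects by nonincreasing weight. The object from the first group weighs at most $-\ln(1-\delta)$. Each later object weighs no more than the average of the preceding group. Thus every outcome $S_i$ survives with probability at least $(1-\delta)e^{-W_i}$. Since $\mathbb E\,V(S_i)=V_i$, we get

$$\mathbb E\,f_i(S_i)\ge(1-\delta)V_ie^{-W_i}\ge(1-\delta)Y_i(V_i,W_i).$$

This is a $\gamma$-recovery procedure, and Lemma 7 applies. ∎

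## 5 Conclusions and Future Work

With an arbitrary number of handlers, DOH has a randomized $2/3$-approximation, while any constant factor above $137/153$ is NP-hard to achieve. We have not determined the exact threshold, either in general or for identical values. A better recovery procedure would raise the achievable factor directly, through Lemma 7. It would also be useful to reach $2/3$ deterministically, or with a practical running time.

## References

1. R. Nithyanand, J. Toohill, R. Johnson. How best to handle a dicey situation. arXiv:1401.7304 (2014).
2. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237 (2000).
3. S. Barman, S. K. Krishnamurthy, R. Vaish. Finding fair and efficient allocations. *EC* (2018).
4. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40 (2011).
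5. D. Chakrabarty, G. Goel. On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.* 39 (2010).
6. S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63 (2016).
7. C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35 (2005).
8. U. Feige, J. Vondrák. Approximation algorithms for allocation problems: improving the factor of $1-1/e$. *FOCS* (2006).
9. M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS* (2011).
10. Y. Feng, W. Hu, S. Li. New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120 (2026).
11. Y. Feng, S. Li. A note on approximating weighted Nash social welfare with additive valuations. arXiv:2404.15607 (2024).
12. S. Finster, M. González Amador, E. Lock, F. Marmolejo-Cossío, E. Micha, A. D. Procaccia. Welfare-maximizing pooled testing. arXiv:2206.10660, revised version.
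13. N. Goldberg, G. Rudolf. On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406 (2017).
14. L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.* 9 (1962).
15. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62 (1993).
16. V. Viswanathan. Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098 (2026).
17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML* (2003).
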